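# Asymmetric Synapses in a Gauge Neural Network: Area Law and a Jump in Reciprocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the two synapses between neighboring neurons agree in Matsui's Model III, a Z(2) gauge neural network in which $J_{xy}$ and $J_{yx}$ are independent. At zero neuron coupling $\lambda$, directed Wilson loops in three dimensions obey an area law at every gauge coupling $\kappa$. In four or more dimensions this fails for large $\kappa$. For the full three-dimensional model at large $\kappa$, we prove that the reciprocity $\langle J_{xy}J_{yx}\rangle$ jumps from nearly 0 to nearly 1 at a first-order transition, located at $\lambda=(\frac12+o(1))e^{-4\kappa}$.

## 1. Introduction

Matsui [1] treats the synapses of a neural network as gauge variables and finds Higgs, Coulomb and confinement phases by mean field theory. His Model III gives each link two independent synapses, and its mean field diagram has the same structure as that of the symmetric model. This suggests two questions.

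(1) Can asymmetric synapses carry a signal around a long loop, as symmetric ones do in the Coulomb phase?

(2) When do the two synapses on a link become equal?

The later studies [2,3] take $J_{xy}=J_{yx}$, as does the rigorous work on gauge–Higgs models that we know, such as [4,5]. The non-reciprocal gauge theory of [6] is a two-dimensional dynamics without a global energy. Orland [7] obtains confinement at all couplings in a different Z(2) theory, with continuous link variables. The closest precedents for our mechanism are the line symmetries of plaquette spin models [8] and the first-order transitions seen in simulations of multispin models in a field [9]. We know of no earlier rigorous result on Model III.

In Sect. 2 we recall the model. In Sect. 3 we answer (1) for the pure gauge theory and (2) at large gauge coupling. The proof adapts coarse-grained contours [10], forward and backward martingales [11], and the argument behind Shearer's inequality [12]. Sect. 4 lists what remains open.

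## 2. Model III

There is a neuron $S_x=\pm1$ at each site of $\mathbb Z^3$ and a synapse $J_{xy}=\pm1$ for each ordered pair of neighbors. The energy is given by

$$-\beta E=\lambda\sum_x\Big(\sum_{y\sim x}S_yJ_{yx}\Big)\Big(\sum_{z\sim x}J_{xz}S_z\Big)+\kappa\sum J_{xy}J_{yz}J_{zw}J_{wx}. \tag{1}$$

The last sum runs over both orientations of every plaquette. Our $\lambda\ge0$ and $\kappa>0$ are the $\beta\lambda$ and $\beta/g^2$ of [1]. The convention for negative directions in [1] can be read as exchanging $J_{xy}$ and $J_{yx}$ between the brackets for three neighbors. Our proofs cover both readings.

Let $i,j,k$ denote distinct directions and their unit vectors. Links $(x,i)$ and plaquettes $(x,ij)$ are *based* at their lowest corner $x$. Put $\nabla_iA(x)=A(x)A(x+i)$. On each link, let $U$ be the synapse whose first index is the even site, and $\bar U$ the other one. The two directed plaquettes on $(x,ij)$ are $P_{ij}(x)$ and $P_{ji}(x)$, where

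$$P_{ij}=\nabla_jU_i\,\nabla_i\bar U_j .$$

A *defect* is a directed plaquette equal to $-1$. Define the gauge-invariant fields

$$K_i=U_i\bar U_i,\qquad F_{ij}=P_{ij}P_{ji}=\nabla_jK_i\,\nabla_iK_j,\qquad \xi_{ij}=\nabla_jU_i\,\nabla_iU_j .$$

Then

$$\nabla_jK_i=\xi_{ij}P_{ji},\qquad \nabla_k\xi_{ij}=\nabla_jP_{ik}\,\nabla_iP_{jk}. \tag{2}$$

The field $F$ is *closed*: its product over the faces of each cube is 1. The *reciprocity* $\rho$ of a periodic state is the mean of $K$ per link.

We use Griffiths' inequalities [13]. For Ising variables with weight $\exp\sum_Ac_A\sigma_A$, where the $\sigma_A$ are monomials and $c_A\in[0,\infty]$, they read as follows.

- **(G1)** $\langle\sigma_A\rangle\ge0$. Hence, for any family of monomials, "all $+1$" is a most probable joint value.
- **(G2)** $\langle\sigma_A\sigma_B\rangle\ge\langle\sigma_A\rangle\langle\sigma_B\rangle$.
- **(G3)** $\langle\sigma_A\rangle_{c'}\le\langle\sigma_A\rangle_c$ if $|c'_B|\le c_B$ for all $B$.

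## 3. Phases of asymmetric synapses

For a self-avoiding directed loop $\gamma$, let $W_\gamma$ be the product of the $J_{xy}$ along $\gamma$. Let $A(\gamma)$ be the least area of a mod 2 surface bounded by $\gamma$. A *diamond* is the boundary of the set of plaquettes $(x,12)$ with $|x_1|+|x_2|\le r$ and all other coordinates zero.

**Theorem 1.** *Let $\lambda=0$, and take a box with free boundary conditions.*

*(a) In three dimensions, $F$ has the law of the plaquette field of Wegner's Z(2) gauge theory [14] at the coupling $\kappa^*=\frac12\log\cosh2\kappa$. The two free energies differ by an analytic function.*

*(b) In three dimensions, $0\le\langle W_\gamma\rangle\le(\tanh2\kappa)^{A(\gamma)}$ for all $\kappa$ and $\gamma$. Diamonds also satisfy $\langle W_\gamma\rangle\ge(\tanh\kappa)^{A(\gamma)}$.*

*(c) For the same action on $\mathbb Z^d$ with $d\ge4$ and $\kappa$ large, diamonds satisfy $\langle W_\gamma\rangle\ge e^{-|\gamma|}$ in the infinite-volume limit.*

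**Theorem 2.** *For every $\delta>0$ and all sufficiently large $\kappa$, there is $\lambda_c$ with $|2\lambda_ce^{4\kappa}-1|\le\delta$ such that every translation-invariant Gibbs state of (1) on $\mathbb Z^3$ has*

$$|\rho|\le\delta\quad\text{if }0<\lambda<\lambda_c,\qquad\quad \rho\ge1-\delta\quad\text{if }\lambda>\lambda_c .$$

*The free energy is not differentiable in $\lambda$ at $\lambda_c$.*

Put $\epsilon=e^{-4\kappa}$. The competition behind Theorem 2 is simple. A free gas of defects contributes $3\epsilon$ per site to the pressure, while reciprocal synapses contribute $6\lambda$. We shall show that the system cannot have both.

### 3.1 The pure gauge theory

A *$k$-move* at $x$ reverses $J_{xy}$ for the neighbors $y$ in the plane normal to $k$, and reverses $J_{yx}$ for $y=x\pm k$. A directed plaquette through $x$ enters $x$ once and leaves it once. So the move reverses both orientations of the plaquettes at $x$ normal to $k$, and changes no other plaquette. In particular it preserves $F$.

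These moves produce every pattern of signs in a plane of the box: correct the plaquettes in lexicographic order, using the highest corner of each. Also, every closed $F$ occurs. Hence the uniform measure on $J$ induces the uniform measure on pairs consisting of a closed $F$ and arbitrary $(P_{ij})_{i<j}$.

Summing the weight over one $P_{ij}$ gives $2\cosh2\kappa$ if $F_{ij}=1$, and 2 otherwise. This proves (a), and also the following property.

**(I)** Given $F$, the $P_{ij}(x)$ with $i<j$ are independent. Each equals $-1$ with probability $\epsilon'=\epsilon/(1+\epsilon)$ where $F=1$, and with probability $\frac12$ elsewhere.

Next let $\alpha(x_i,x_j)=\pm1$, and multiply $U_i$ by $\nabla_i\alpha$ and $\bar U_j$ by $\nabla_j\alpha$. This preserves every $P$, as well as $\xi_{ik}$ and $\xi_{jk}$. It multiplies $\xi_{ij}$ by $\nabla_i\nabla_j\alpha$, which is an arbitrary function of $(x_i,x_j)$. This gives a second property.

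**(II)** Given all the $P$, the values of $\xi$ on the three bottom faces of the box are independent and uniform.

*Proof of (b).* Expanding the weight shows that $\langle W_\gamma\rangle=0$ unless $W_\gamma$ is a product of directed plaquettes. In that case $W_\gamma=\prod_{p\in s}P_p$ times a product of $F$'s, with one orientation for each $p\in s$. Restricting this identity to symmetric $J$ gives $\partial s=\gamma$. The upper bound follows from (I), since $1-2\epsilon'=\tanh2\kappa$.

For a diamond, $W_\gamma$ is the product of $P_{12}$, or of $P_{21}$, over its interior. The lower bounds follow from (G1)–(G3). ∎

*Proof of (c).* By reversal symmetry we may take $W_\gamma=\prod_sP_{12}$. By (G3) we may keep only the $P_{ij}$ with $i\in\{1,3\}$ and $j\in\{2,4\}$, in a product of two large planar boxes. These are ordinary plaquettes of the field $(U_1,\bar U_2,U_3,\bar U_4)$, indexed by one link from each box.

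Their closed surfaces are freely generated by products of the boundaries of two squares, one from each box. Wegner's duality therefore gives $\langle W_\gamma\rangle=Z_s/Z_\emptyset$. The dual model has a spin for each pair of squares. Each plaquette gives an interaction of at most four spins, of strength $-\frac12\log\tanh\kappa$, whose sign in $Z_s$ is reversed on $s$.

Flip the dual spins with $(x_1,x_2)\in s$ and $x_3,x_4\ge0$. This replaces $s$ by a set $s'$ of plaquettes that lie on the boundary of the box or project into $\gamma$. So a high-temperature polymer whose weight is changed by the reversal meets both $s$ and $s'$. If it has $n$ terms, it lies within distance $Cn$ of $\gamma$ or joins $s$ to the boundary.

For large $\kappa$ the cluster expansion converges with exponential decay in $n$ [15]. In the limit it gives $|\log(Z_s/Z_\emptyset)|\le|\gamma|$. ∎

### 3.2 Bulk estimates

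We turn to Theorem 2. Until the last paragraph of its proof, $0\le\lambda\le\epsilon$. The letter $C$ denotes absolute constants. We work in a cube $\Lambda$ whose size tends to infinity after all other parameters are fixed.

A *region* $V$ is a finite union of closed unit cubes, with volume $|V|$ and surface area $|\partial V|$. Its *inner* sites, links and plaquettes are those not contained in $\partial V$. For a set $A$ of sites, let $e^{H_A(J)}$ be the uniform average over $S$ of the exponential of the $\lambda$-terms centered in $A$. For a region we use its inner sites. The function $e^{H_A}$ is a gauge-invariant polynomial in $J$ with nonnegative coefficients.

For regions with disjoint interiors,

$$H_{V\cup V'}=H_V+H_{V'}+O(\epsilon|\partial V|),\qquad H_V\le2\lambda\sum_VK+C\epsilon^2|V|+C\epsilon|\partial V|. \tag{3}$$

For the first formula, delete the terms near $\partial V$. For the second, the terms with $y=z$ in (1) give $2\lambda\sum K$. Split the others into boundedly many families of disjoint pairs $\{y,z\}$, and apply Hölder's inequality.

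Let $\Omega(J)=\epsilon^{\#\text{defects}/2}$. Let $\nu\propto\Omega$ and $\mu\propto\Omega e^{H_\Lambda}$ be probability measures on $\Lambda$. Define the pressure by a sum over gauge classes,

$$\psi(\lambda)=\lim|\Lambda|^{-1}\log\sum_{[J]}\Omega e^{H_\Lambda},\qquad\psi_0=\psi(0).$$

There are five independent $P$'s per site, so each admissible $P$ comes from $e^{O(|\partial\Lambda|)}$ classes. Plaquettes with $F=-1$ have relative weight at most $2\sqrt\epsilon$ and form dual loops of length at least four. Together with (G1), and with Jensen's inequality at $J=1$, this gives

$$\psi_0=3\epsilon+O(\epsilon^2),\qquad\psi(\lambda)\ge\max(\psi_0,6\lambda). \tag{4}$$

Let $Y_V$ be the sum of $\Omega e^{H_V}$ over those gauge classes on $\mathbb Z^3$ that have a representative equal to 1 off the inner links of $V$.

**Lemma 1.** *For every region $V\subset\Lambda$, both $\nu(e^{H_V})$ and $Y_V\,\nu(\text{no inner defect in }V)$ are at most $\exp\{(\psi-\psi_0)|V|+C\epsilon|\partial V|\}$.*

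*Proof.* Let $\Phi$ be a translation-invariant supermodular function of finite sets of sites, with $\Phi(\emptyset)=0$. Then

$$\Phi(A)\le|A|\lim\Phi(\Lambda)/|\Lambda|.$$

Indeed, add the sites in lexicographic order. Each increment increases with the set already present, and the increments in the bulk of a large cube approach their supremum.

By (G3), $\nu$ has a limit $\nu_\infty$. For the same reason, $D(J)=\lim[H_\Lambda(J)-H_\Lambda(1)]$ exists if $J=1$ off a finite set. Consider the following functions of $A$.

- $\log\nu_\infty(e^{H_A})$ has limiting density $\psi-\psi_0$.
- $\log\nu_\infty(\text{no defect based in }A)$ has density $-\psi_0$.
- $H_A(1)$ has some density $\psi_1=O(\epsilon)$.
- $\log\sum\Omega e^{D}$, summed over classes with $K=P=1$ on all cells based outside $A$, has density at most $\psi-\psi_1$.

All four are supermodular by (G2). For the last one, note that before the limit $\Lambda\to\infty$ the sum is proportional to the $\mu$-probability that the stated monomials equal 1.

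Finally, (G3) lets us replace $\nu_\infty$ by $\nu$ in the first two bounds. On the classes counted by $Y_V$, (3) gives $H_V(J)\le D(J)+H_V(1)+C\epsilon|\partial V|$. ∎

Fix a small $\theta>0$. Let $\mathcal L$ consist of the first $\lceil\theta^{-4}\rceil$ powers of 2 above $\theta^{-2}$, and put $\ell=10\max\mathcal L$. A defect in a region $\Gamma$ is *crowded* if two other defects in $\Gamma$ lie within distance $\ell$ of it. Call $\Gamma$ *tame* if it has at most $|\Gamma|/\kappa$ defects, of which at most $\epsilon|\Gamma|/\sqrt\kappa$ are crowded.

**Lemma 2.** *For fixed $\theta$ and large $\kappa$, $\mu(\Gamma\text{ is not tame})\le2e^{-\epsilon|\Gamma|}$.*

*Proof.* Any $n$ given directed plaquettes are all defects with probability at most $\epsilon^{n/2}$. To see this, delete their interactions and apply (G1).

If the first condition fails, there are $n=\lceil|\Gamma|/\kappa\rceil$ defects. This has probability at most $\binom{C|\Gamma|}{n}\epsilon^{n/2}\le e^{-\kappa n}$.

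If the second fails, a greedy choice gives $n=\lceil c_\theta\epsilon|\Gamma|/\sqrt\kappa\rceil$ disjoint triples of nearby defects. This has probability at most $\binom{C_\theta|\Gamma|}{n}\epsilon^{3n/2}\le e^{-\kappa n}$. ∎

### 3.3 The cost of partial reciprocity

Tile $\Lambda$ by *blocks* of side $N=\lceil1/\epsilon\rceil$. Let $m_b$ be the mean of $K$ over the $3N^3$ links based in the half-open block $b$. Put

$$X_b=\min\Big(\sum_{b'}|m_{b'}|,\ \sum_{b'}(1-m_{b'})\Big),$$

where $b'$ runs over $b$ and the 26 blocks touching it. In the two outer layers of blocks, put $X_b=1$ instead.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds for $\theta$ small and then $\kappa$ large. Let $\Gamma\subset\Lambda$ satisfy $|\partial\Gamma|\le|\Gamma|/\kappa$, and put*

$$\mathcal G=1_{\{\Gamma\text{ tame}\}}\exp\Big\{\epsilon\sum_\Gamma K+c_0N^2\sum_bX_b\Big\},$$

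*where $b$ runs over the blocks whose $2N$-neighborhood lies in $\Gamma$. Given $F$ everywhere and $P$ outside $\Gamma$, the conditional $\nu$-mean of $\mathcal G$ is at most $|\mathcal L|e^{C\theta\epsilon|\Gamma|}$.*

*Proof.* **Windows.** Fix $L\in\mathcal L$ and put $a=1/128$. The *window* $w=(x;i,j)$, with normal $k$, consists of the links $(x+nj,i)$ for $-L<n\le L$ and the $2L-1$ plaquettes between them. It shares its central plaquette $p_w=(x,ij)$ with $w^*=(x;j,i)$.

Let $t_w$ be the mean of $K$ on the links of $w$, and $d_w$ the fraction of its plaquettes with $\xi=-1$. Choose signs with $\tau_n\tau_{n+1}=\xi_{ij}(x+nj)$, and put

$$u_w=\frac1{2L}\Big|\sum_{n=1}^L(\tau_n+\tau_{1-n})\Big|,\qquad v_w=\frac1{2L}\Big|\sum_{n=1}^L(\tau_n-\tau_{1-n})\Big|,$$

$$\phi_w=(1-d_w/a)_+,\qquad g_w=\phi_w^2,\qquad q_p=\frac1{2L-1}\sum_{w\ni p}\phi_w\le2 .$$

Reversing $\xi$ on $p_w$ exchanges $u_w$ and $v_w$. Counting sign changes gives $d_w\le2(1-u_w)$. If $w$ contains no defect, then $\tau=\pm K$ by (2), so $u_w=|t_w|$.

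Sums over $w$ will run over windows based at distance at least $\ell$ from the complement of $\Gamma$. Call a quantity *negligible* if it is $O(\theta|\Gamma|)$. If $\Gamma$ is tame, only $C_\theta|\Gamma|/\kappa$ windows lie within $5\ell$ of a defect or of $\partial\Gamma$. Their contribution to any sum whose terms are bounded by $C_\theta$ is therefore negligible.

For each tame configuration, some $L\in\mathcal L$ satisfies

$$\sum_wv_w+\sum_w|q_{p_w}-\phi_w-\phi_{w^*}|\le C\theta^2|\Gamma|. \tag{5}$$

Indeed, the difference of two length-$L$ averages displaced by at most $2L$ has Fourier multiplier at most $C\min(L|\zeta|,1/(L|\zeta|))$ at frequency $\zeta$. The squares of these bounds have a bounded sum over dyadic $L$. Apply Plancherel's identity to all the functions $K_i1_\Gamma$ and $\xi_{ij}1_\Gamma$. For some $L$, all these differences have squared norm at most $C\theta^4|\Gamma|$. The Cauchy–Schwarz inequality gives (5).

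**Change of measure.** Let $f_w$ be the indicator of $P_{jk}(x)=-1$. Let $p,p'$ be the two plaquettes normal to $k$ that contain the link $(x,j)$. One of them is $p_w$. By (2), passing from one plane normal to $k$ to the next reverses $\xi_p$ and $\xi_{p'}$ for each $w$ in that plane with $f_w=1$. Define

$$\omega_w=\frac{v_w+\theta}{u_w+\theta}\exp\big\{\theta+aq_p(1-2\xi_p)+aq_{p'}(1-2\xi_{p'})\big\}.$$

This depends only on $\xi$ in the plane of $w$. For each normal $k$, form the products

$$\prod_w\omega_w^{f_w}e^{\epsilon'(1-\omega_w)},\qquad\prod_w\omega_{w+k}^{f_w}e^{\epsilon'(1-\omega_{w+k})},$$

omitting the windows with $F_{jk}(x)=-1$.

The first product has conditional mean at most 1. To see this, expose the planes from below and use (I), (II) and $1+\epsilon'(\omega-1)\le e^{\epsilon'(\omega-1)}$. The same holds for the second by exposing from above, since $\xi$ on the top face is also uniform and independent of $P$. So their geometric mean $G_k$ has conditional mean at most 1.

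Finner's inequality [16] says that $E\prod_kG_k^{1/2}\le\prod_k(EG_k)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two of them. Here $G_k$ depends only on $\xi$ on one bottom face and on the plaquettes parallel to $k$. Hence $G=(G_1G_2G_3)^{1/2}$ has conditional mean at most 1.

It now suffices to prove $\mathcal G\le Ge^{C\theta\epsilon|\Gamma|}$ when (5) holds, and then to sum over $L$.

**A lower bound for $G$.** Put $Q_w=q_p+q_{p'}$. Let $T=\sum|g_{w+k}-g_w|$, summed over windows at distance at least $2\ell$ from the complement of $\Gamma$.

Suppose $f_w=1$ and this defect is not crowded. Since $F$ is closed, it has $F=1$, and its reverse is the only other defect nearby. The prefactors of $\omega_w$ and $\omega_{w+k}$ then cancel, and

$$\log(\omega_w\omega_{w+k})\ge2\theta+2aQ_w-C/L .$$

This defect contributes at most $2Q_w/a+C/L$ to $T$. A crowded defect contributes at most $C$ to $T$ and at least $-C_\theta$ to $\log G$. Since $L\ge\theta^{-2}$ and $\Gamma$ is tame,

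$$\log G\ge\frac{a^2}4T+\frac\epsilon2\sum_w(1-\omega_w)-C\theta\epsilon|\Gamma|. \tag{6}$$

Put $z_w=u_w/(u_w+\theta)$, and let $Q'_w$ be the part of $Q_w$ coming from plaquettes with $\xi=-1$. The exponent in $\omega$ is $\theta-aQ+4aQ'$. Using $e^{-aQ}\le1-aQ/2$, $e^{4aQ'}\le1+8aQ'$ and $(1-z)u\le\theta$, we get

$$1-\omega-u\ge z(1-u)+\tfrac a2(1-z)Q-8aQ'-C(\theta+v/\theta).$$

Up to negligible errors, $\sum Q'_w=4\sum\phi_wd_w$. Moreover,

$$\phi d\le2z(1-u)+a(1-z)\phi .$$

Since $32a=\frac14$ and $Q_w\ge q_{p_w}$, (5) gives $\sum(1-\omega_w-t_w)\ge\frac a4\sum y_w$ up to negligible errors, where

$$y_w=z_w(1-u_w)+(1-z_w)(\phi_w+\phi_{w^*})+|u_w-t_w| .$$

Also, $\sum t_w-2\sum_\Gamma K$ is negligible. Thus (6) yields

$$\log G\ge\epsilon\sum_\Gamma K+\frac{a^2}4\Big(T+\epsilon\sum_wy_w\Big)-C\theta\epsilon|\Gamma|. \tag{7}$$

**Homogeneity.** From $1-g\le2d/a\le C(1-u)$ we obtain

$$|g_w-t_w|\le Cy_w+\theta,\qquad(g_w+g_{w^*})(1-g_w)\le Cy_w. \tag{8}$$

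Fix a block $b$ counted in $\mathcal G$, and let $\hat b$ be the union of the 27 blocks in $X_b$. Let $N^3\Pi_b$ be the contribution to $NT+\sum y_w$ from windows within $N/2$ of $\hat b$. Write $A\approx B$ if the mean of $|A-B|$ on $\hat b$ is at most $C(\Pi_b+\theta)$.

Regard $g_{ij}$ and $t_{ij}$ as functions of $x$. By (8),

$$g_{ij}\approx t_{ij},\qquad g_{ij}\approx g_{ji},\qquad g_{ij}(1-g_{ij})\approx0 .$$

The average of $t_{ij}$ along $k$, over displacements $-L<n\le L$, equals that of $t_{ik}$ along $j$. Since $T$ controls the variation of $g_{ij}$ along $k$, it follows that $g_{ij}\approx g_{ik}$. So all six functions are $\approx g_{12}$.

Every direction is the normal of one of these six. Changing one coordinate at a time, we find that the mean of $|g_{12}(x)-g_{12}(x')|$ over $x,x'\in\hat b$ is at most $C(\Pi_b+\theta)$. Hence either all $t_{ij}\approx0$ or all $t_{ij}\approx1$, and so $X_b\le C(\Pi_b+\theta)$. Summing over $b$ and using (7) completes the proof. ∎

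### 3.4 Contours

Fix a small $\eta>0$. Then choose, in this order, a large integer $M$, a small $\theta$ and a large $\kappa$. Distances between blocks are sup-distances in units of $N$. Put $R=20M^3$.

A block is *bad* if $X_b>\eta$. Its *type* $\chi_b$ is 1 if $m_b>\frac12$, and 0 otherwise. A block that is not bad has $|m_b-\chi_b|\le X_b$. Touching blocks of different types are both bad.

Call a set $B$ of blocks a *contour* if:

- it consists of bad blocks and contains the two outer layers;
- no other bad block lies within $R$ of it;
- in each component of its complement, formed by touching blocks, all blocks within $R$ of $B$ have the same type.

A contour need not be connected.

**Lemma 4.** *If $|2\lambda-\epsilon|\le\theta\epsilon$, then uniformly in $B$,*

$$\mu(B\text{ is a contour})\le\exp\{-\tfrac12c_0\eta N^2|B|+o(|\Lambda|)\}.$$

*Proof.* **Choosing the cuts.** Label each component by its common type $\chi$. There are at most $2^{26|B|}$ labelings, and we fix one.

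Put $n=M^9|B|$. Let $\mathcal X(r)$ be the sum of $X_b$ over blocks within $r$ of $B$. Then $\mathcal X(0)\ge\eta|B|$ and $\mathcal X(10M^3)\le Cn$. Since $(1+1/M)^{M^2}\ge2^M$, some $r\le10M^3-10M$ satisfies

$$\mathcal X(r+10M)-\mathcal X(r)\le\mathcal X/M,\qquad\text{where }\mathcal X=\mathcal X(r). \tag{9}$$

Let $\varrho(x)$ be the distance from a point $x\in\Lambda$ to $B$, in units of $N$. For an integer $1\le s\le N$, divide $\Lambda$ into the closures of

$$\Gamma=\{\varrho\le r+2+s\chi/N\},\qquad V_1=\{\chi=1\}\setminus\Gamma,\qquad V_0=\{\chi=0,\ \varrho>r+10M\}$$

and the remaining layer $\Delta$. Put $\Sigma=\partial V_1$ and $\Sigma_0=\partial\{\chi=0,\ \varrho>r+5M\}$.

We have $N^3|B|\le|\Gamma|\le|\Gamma\cup\Delta|\le CN^3n$. The surfaces $\partial\Gamma$, $\partial\Delta$, $\Sigma$ and $\Sigma_0$ are complexes of at most $Cn$ rectangles of side at most $N$. So their areas are at most $CN^2n$, and their first mod 2 Betti numbers are at most $Cn$. By Lemma 2 we may assume that $\Gamma$ is tame for every choice of $r$ and $s$.

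Average over $s<N$, using (9) and tameness at $s=N$. For some $s$, the total number of defects and of links with $K=-1$ on $\Sigma$ is at most

$$m=CN^2(\mathcal X/M+n/\kappa).$$

Let $\mathcal A$ be the set of gauge classes on $\Sigma$ with this property. By (2), $K$ and $P$ determine such a class up to $Cn$ holonomies. Hence

$$|\mathcal A|\le2^{Cn}e^{m\sqrt M}\big(1+e^{-\sqrt M}\big)^{CN^2n}. \tag{10}$$

There are $e^{o(|\Lambda|)}$ possible values of $(r,s,\mathcal X)$, and we fix one. Put $\mathcal G'=\mathcal G\,1_{\{[J_\Sigma]\in\mathcal A\}}$. On the event under study, (3) and (9) give

$$e^{H_\Lambda}\le\mathcal G'e^{H_{V_0}+H_{V_1}}\exp\big\{N^2(-c_0\mathcal X+C\mathcal X/M+C\theta n)+o(|\Lambda|)\big\}. \tag{11}$$

The last term accounts for the outer layers.

**Separating $V_0$.** The weight of a plaquette is proportional to

$$(1+F\tanh^2\kappa)\Big(1+\tfrac12(P_{ij}+P_{ji})\tanh2\kappa\Big).$$

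Center a cube of side $2MN$ at every block corner on $\Sigma_0$. These cubes lie inside $\Delta$. Define the ferromagnetic measure $\tilde\nu$ by deleting the second factor on their inner plaquettes.

Consider the partition function, with or without the insertion $e^{H_{V_0}}$, and with or without the condition $J=1$ on $\Gamma\cup V_1$. Deletion decreases it, since all coefficients are nonnegative.

To bound the decrease, treat the cubes one at a time, averaging over the moves of Sect. 3.1 at their inner sites. Expand the second factors. In each plane, only those sets of plaquettes survive that are even at every inner site.

Such a set is the mod 2 sum of a set $I$ of rows and a set $I'$ of columns. Its size is at least $MN(\|I\|+\|I'\|)$, where $\|I\|=\min(|I|,2MN-|I|)$. Since $\tanh2\kappa\le e^{-2\epsilon}$, the plane contributes a factor at most $4(1+e^{-2M})^{4MN}$. So the total decrease is by a factor at most

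$$D_0=\exp\{Cn(M^2N^2e^{-2M}+MN)\}.$$

Write $h=e^{H_{V_0}}$. For arbitrary values of $J$ on $\Gamma\cup V_1$,

$$\nu(h\mid J_{\Gamma\cup V_1})\le\nu(h\mid J_{\Gamma\cup V_1}=1)\le D_0\,\tilde\nu(h\mid J_{\Gamma\cup V_1}=1)\le D_0\,\tilde\nu(h\mid K_{\Sigma_0}=1).$$

The first and last steps use (G3). The last also uses that $\tilde\nu$ involves the links of $\Sigma_0$ only through $K$, so that fixing $K$ there decouples the two sides.

Let $\mathcal F$ be the event that $K$ has product 1 around every cycle of $\Sigma_0$. The maps $J_{xy}\mapsto\sigma_xJ_{xy}$, with signs $\sigma_x$ equal to 1 off $\Sigma_0$, preserve $h$ and $\tilde\nu$. They act transitively on the values of $K_{\Sigma_0}$ allowed by $\mathcal F$. Thus

$$\tilde\nu(h\mid K_{\Sigma_0}=1)=\tilde\nu(h\mid\mathcal F)\le D_0\,\nu(h)/\tilde\nu(\mathcal F).$$

The cycles of $\Sigma_0$ are generated by its plaquettes and at most $Cn$ further cycles. So (G1)–(G3) give $\tilde\nu(\mathcal F)\ge2^{-Cn}(1-2\sqrt\epsilon)^{CN^2n}$. Altogether,

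$$\nu(\mathcal G'e^{H_{V_0}+H_{V_1}})\le e^{CN^2ne^{-M}}\,\nu(e^{H_{V_0}})\,\nu(\mathcal G'e^{H_{V_1}}). \tag{12}$$

**Separating $V_1$.** Call a configuration on the inner links of $V_1$ a *filling*. Let $\pi$ denote the values of the inner directed plaquettes, and $\Omega(\pi)$ their weight. Let $n_0$ be the number of fillings with $\pi=1$ when $J_\Sigma=1$.

By (G1), the sum of $\Omega(\pi)e^{H_{V_1}}$ over fillings is largest when $J_\Sigma=1$. There it is at most $n_0Y_{V_1}$, since each gauge class occurs at most $n_0$ times.

For each $\alpha\in\mathcal A$, fix a value $\pi_\alpha$ attained by some filling. Every $J_\Sigma$ in the class $\alpha$ has exactly $n_0$ fillings with $\pi=\pi_\alpha$, because they form a coset. Since $\mathcal G'$ does not depend on the filling,

$$\nu(\mathcal G'e^{H_{V_1}})\le Y_{V_1}\sum_{\alpha\in\mathcal A}\frac{\nu(\pi_\alpha)}{\Omega(\pi_\alpha)}\,\nu(\mathcal G\mid\pi_\alpha)\le|\mathcal A|\,Y_{V_1}\,\nu(\pi=1)\,|\mathcal L|e^{C\theta N^2n}. \tag{13}$$

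The last step uses Lemma 3, and (G1) with the inner plaquette interactions deleted.

Now combine (10)–(13) with Lemma 1, and divide by $\nu(e^{H_\Lambda})=e^{(\psi-\psi_0)|\Lambda|+o(|\Lambda|)}$. The bulk terms have nonpositive sum, since $\psi\ge\psi_0$. The remaining exponent is at most

$$N^2\big[-c_0\mathcal X+C\mathcal X/\sqrt M+CM^9(e^{-\sqrt M}+\theta)|B|\big]+o(|\Lambda|).$$

As $\mathcal X\ge\eta|B|$, the lemma follows for $M$ large and then $\theta$ small. ∎

### 3.5 The jump

*Proof of Theorem 2.* Assume first that $|2\lambda-\epsilon|\le\theta\epsilon$. Group the bad blocks into clusters by joining any two at distance at most $R$. For fixed $j\ge0$, let $B_j$ be the union of the clusters of diameter at least $j$. We claim that $B_j$ is a contour when $\Lambda$ is large.

The changes of type within a cluster $\mathcal D$ occur an even number of times around every triangle of touching blocks. So they are the changes of a function $\chi_{\mathcal D}$ on all blocks, and we can arrange that $\chi=\sum_{\mathcal D}\chi_{\mathcal D}$ mod 2. For every cluster except the outer one, take $\chi_{\mathcal D}=0$ outside its bounding box.

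Let $\mathcal D$ have diameter less than $j$. Then $\chi_{\mathcal D}$ is constant on the $R$-neighborhood of each cluster of $B_j$. This neighborhood leaves the bounding box of $\mathcal D$, so the constant is 0. Hence within $R$ of $B_j$ the type equals $\sum_{\mathcal D\subset B_j}\chi_{\mathcal D}$, which is constant on each component of the complement. This proves the claim.

Let $n_\Lambda$ be the number of blocks, and put $\vartheta=c_0\eta N^2/4$. Each cluster of $B_j$ has at least $1+j/R$ blocks. At most $(CR^3)^m$ possible clusters of $m$ blocks contain a given block. Therefore, for large $\kappa$ and every $j$, the possible values $B$ of $B_j$ satisfy

$$\sum_Be^{-\vartheta|B|}\le\exp(\eta e^{-j}n_\Lambda).$$

By Lemma 4,

$$\mu(|B_j|\ge\eta e^{-j}n_\Lambda)\le\exp\{-(\vartheta-1)\eta e^{-j}n_\Lambda+o(|\Lambda|)\}. \tag{14}$$

This also holds in every Gibbs state, whose marginal on $\Lambda$ has density $e^{O(|\partial\Lambda|)}$ with respect to $\mu$.

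Take a Gibbs state that is ergodic under translations by blocks. Such states exist for every $\lambda$ [15]. Fix a block translation $x$ and an integer $j_0$. If $\chi_b\ne\chi_{b+x}$, then either $B_{j_0}$ meets a fixed path from $b$ to $b+x$, or one of these two blocks lies in the bounding box of a cluster of diameter less than $j_0$.

Average over $b$, and let first $\Lambda$ and then $j_0$ tend to infinity. By (14),

$$\mathrm{Prob}(\chi_0\ne\chi_x)\le2\eta\sum_j(j+1)^3e^{-j}\le C\eta,\qquad\mathrm{Prob}(\text{block }0\text{ is bad})\le\eta .$$

By ergodicity, $\mathrm{Prob}(\chi_0=1)$ is within $C\eta$ of 0 or 1. Hence so is $\rho$.

In a periodic Gibbs state, the mean per site of the term multiplying $\lambda$ in (1) is a subgradient of the convex function $\psi$ [15]. It equals $6\rho+O(\epsilon)$, because the conditional mean of each neuron given all other variables is $O(\lambda)$. Thus on the interval $|2\lambda-\epsilon|\le\theta\epsilon$, the derivative $\psi'$ is within $C\eta$ of 0 or 6 wherever it exists.

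Next apply (3) and Lemmas 2 and 3 with $\Gamma=\Lambda$, $2\lambda=\epsilon$, and an arbitrarily small number in place of $\theta$. With (4), this gives

$$\psi(\epsilon/2)=3\epsilon+o(\epsilon)\qquad(\kappa\to\infty).$$

By (4) and convexity, $0\le\psi'\le o(1)$ for $0<2\lambda\le(1-\theta/2)\epsilon$, while $\psi'\ge6-o(1)$ for $2\lambda\ge(1+\theta/2)\epsilon$. Since $\psi'$ is monotone, it jumps from at most $C\eta$ to at least $6-C\eta$ at one point $\lambda_c$ of the interval. Taking $\eta$ and $\theta$ small compared with $\delta$ proves the theorem for $\lambda\le\epsilon$.

For larger $\lambda$, give the term $\sum K$ an independent coefficient. Then $3\rho$ is a subgradient of the pressure in that coefficient. By (G3), the corresponding one-sided derivatives increase with both couplings. So $\rho$ in any translation-invariant state at $\lambda$ is at least $\rho$ in any such state at $\lambda'<\lambda$. ∎

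Table 1 collects the two phases.

**Table 1.** Phases of Model III near the pure gauge axis, as $\epsilon=e^{-4\kappa}\to0$.

| Phase | Range | Reciprocity $\rho$ | Pressure $\psi$ |
|---|---|---|---|
| Nonreciprocal | $0<\lambda<\lambda_c$ | $o(1)$ | $3\epsilon+o(\epsilon)$ |
| Reciprocal | $\lambda_c<\lambda\le\epsilon$ | $1-o(1)$ | $6\lambda+o(\epsilon)$ |

## 4. Summary and outlook

- At $\lambda=0$ in three dimensions, Model III inherits Wegner's transition, yet its directed loops obey an area law on both sides of it. The numerical value $\kappa^*\simeq0.76$ quoted in [2] places this transition at $\kappa\simeq1.10$.

- At large $\kappa$, an exponentially weak coupling to the neurons makes the synapses nearly symmetric, through a first-order transition. The three-phase mean field diagram has no such line.

- We have not determined where this line ends as $\kappa$ decreases.

- We expect the reciprocal phase just above $\lambda_c$ to be the true Coulomb phase of Model III. Proving that it has free charges would require an order parameter such as that of [5].
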